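\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,centering,scale=0.75]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\mv}{\mathsf{v}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{Smoothing versus perfect memory for FitzHugh-Nagumo\\
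equations on trees and chains with impulsive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar FitzHugh-Nagumo equation on a finite network with
dynamic Kirchhoff conditions, forced only at the nodes by a pure jump
L\'evy process. The regularity of its transition probabilities is governed
by the integral $\int^\infty (yN(y))^{-2/3}\d y$, where $N(y)$ measures the
rate of the jumps larger than $e^{-y}$, with $N$ nondecreasing and $N(y)/y$
nonincreasing. On a tree forced at all leaves but at most one, the semigroup
is strong Feller if the integral converges and the density of the small
jumps obeys the corresponding lower bound. This covers stable, tempered
stable and gamma inputs. On a chain forced only at its ends, if the rate is
at most $N$ and the integral diverges, then a single snapshot of the
solution determines the initial datum and the whole past of the noise, and
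the transition probabilities are pairwise singular. The test is therefore
exact on such chains. The proofs rest on a comparison principle for
impulse responses, which comes from total positivity.
\end{abstract}

\section{Introduction}

This paper concerns the transition probabilities of a nonlinear diffusion
on a finite network that receives random impulses at its nodes and nowhere
else. The model is due to Bonaccorsi, Marinelli and Ziglio \cite{BMZ}, who
proved that it is well posed. The membrane potential obeys a scalar equation
of FitzHugh-Nagumo type on each edge and a dynamic Kirchhoff law at each
node. The synaptic input is a pure jump L\'evy process, in the tradition of
\cite{KW}. We ask whether such an input erases the past. More precisely, is
the law of the potential at a positive time a continuous function of the
initial datum in total variation? This is equivalent to the strong Feller
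property of the semigroup, the basis of the classical ergodic theory of
Markov processes.

For linear equations with Gaussian noise the question is one of null
controllability. It was answered on an interval by Da Prato and Zabczyk
\cite{DZ}, and on trees with noise at all leaves but one by Fkirine,
Kov\'acs and Sikolya \cite{FKS}, the work closest to ours; see also
\cite{CDHW,LX1}. For nonlinear equations with Gaussian vertex noise the
Feller property is known \cite{KS}. Recent work on nonlinear equations with
localized Gaussian noise \cite{LX2,LXZ} obtains the weaker asymptotic strong
Feller property of \cite{HM}. With jump noise in finite dimension,
controllability and infinitely many jumps in enough directions give
densities for linear equations \cite{PZ1,Si}. In infinite dimension the
strong Feller results that we know of, such as \cite{PZ2,WW}, use an
infinite dimensional noise.

Here the noise is finite dimensional, and may be a single increasing sum of
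jumps. We find that infinitely many jumps do not suffice, but that a
logarithmic abundance does. Think of $N(y)$ as the rate of the jumps larger
than $e^{-y}$, and set
\begin{equation}\label{eq:test}
I(N)=\int_1^\infty\frac{\d y}{(y\,N(y))^{2/3}}.
\end{equation}
We assume that $N$ is nondecreasing and $N(y)/y$ is nonincreasing. Suppose
first that the network is a tree, that all leaves but at most one are
forced, and that the small jumps have a radial density at least
$N(|\log r|)/(r|\log r|)$. If $I(N)<\infty$, the transition probabilities
are continuous in total variation (Theorem \ref{th:smooth}). With a
dissipative reaction and finite second moments they also converge
exponentially fast in that distance (Corollary \ref{cor:mix}). Suppose next
that the network is a chain forced only at its ends, and that the rate of
the jumps is bounded by $N$. If $I(N)=\infty$, nothing is forgotten: the
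initial datum and the path of the noise are measurable functions of one
snapshot of the solution (Theorem \ref{th:memory}).

For instance, a cable forced at one end by jumps with exactly the above
density, where $N(y)=y^{1/2}(\log y)^\gamma$ for large $y$, is strong Feller
if $\gamma>3/2$ and has perfect memory if $\gamma\le 3/2$. We prove the
exact converse only for chains. On an arbitrary network we show that the
strong Feller property fails when the rate is $o(y^{1/2})$, so that the
exponent $1/2$ is critical on every tree.

The test has a simple heuristic meaning. Let two solutions be at distance
$e^{-y}$. In time $\tau$ about $\tau N(y)$ jumps occur that are large enough
to hide a correction of this size. The corrections remove about as many
eigenmodes, and the rest decays by a factor $\exp(-c\tau^3N(y)^2)$. Hence
$y$ grows by a fixed factor in time $y^{1/3}N(y)^{-2/3}$, and $I(N)$ is the
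time needed to reach $y=\infty$.

The difficulty is that the linearized equation has a potential which is
rough in time, so its eigenmodes are not preserved. Our main tool, Lemma
\ref{lem:compare}, shows that on a chain a bounded potential changes the
error of approximation by $p$ impulses by a factor $e^{O(p)}$ at most. It
derives from the total positivity of one-dimensional diffusions
\cite{Ka,KM}, and it serves in both directions. To cross branching nodes we
prove a Carleman estimate of the kind introduced in \cite{FI}, and known on
trees with static nodes \cite{IPR}. Together they give boundary
observability from measurable sets of times; compare \cite{PW} for interior
observation. The alternation of control and dissipation is that of Lebeau
and Robbiano \cite{LR}. The conversion of a control into a shift of the
noise follows the coupling method of \cite{Sh}.

Section \ref{sec:set} presents the model and the hypotheses. Section
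\ref{sec:lin} treats the linear deterministic problem with a potential. The
main results are stated and proved in Section \ref{sec:main}.

\section{Setting of the problem}\label{sec:set}

Let $G$ be a finite connected graph with nodes $\mv_1,\dots,\mv_n$ and
$m\ge1$ edges, each identified with $[0,1]$. A \emph{leaf} is a node of
degree one. A \emph{chain} is a tree with exactly two leaves, its
\emph{ends} $\mv_-$ and $\mv_+$. Let $\Gamma(\mv_i)$ be the set of edges at
$\mv_i$, and let $\partial_{\rm in}$ be the derivative pointing into the
edge. The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
\partial_tu_j&=\partial_\xi(c_j\,\partial_\xi u_j)+f_j(u_j),
\qquad u_j(t,\mv_i)=p_i(t)\quad\text{for } j\in\Gamma(\mv_i),\\
\d p_i&=\Big(-b_ip_i+\sum_{j\in\Gamma(\mv_i)}\mu_jc_j(\mv_i)\,
\partial_{\rm in}u_j(t,\mv_i)\Big)\d t+\d L_i .
\end{aligned}
\end{equation}
The following assumptions hold throughout. They include the
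FitzHugh-Nagumo reaction $f_j(u)=u(u-1)(a_j-u)$.

\begin{hypothesis}\label{hp:basic}
The $c_j\in C^1([0,1])$ are strictly positive, $\mu_j>0$ and $b_i\ge0$. The
$f_j$ belong to $C^2(\R)$, and $f_j'\le\eta$ for some $\eta\ge0$. The process
$L$ is an $\R^n$-valued L\'evy process without Gaussian part, with L\'evy
measure $\nu$.
\end{hypothesis}

Let $\HH=L^2(G,\mathfrak m)$, where $\mathfrak m$ is $\mu_j\,\d\xi$ on the
$j$-th edge and has a unit atom at each node. The norms of $\HH$ and of
$L^\infty=L^\infty(G,\mathfrak m)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$.
We identify $\R^n$ with the span of the indicators $\one_\mv$ of the nodes.
On a chain we write $\one_\pm=\one_{\mv_\pm}$.

A \emph{gauge} is a positive nondecreasing function $N$ on $[1,\infty)$ such
that $N(y)/y$ is nonincreasing. Put $\tau_N(y)=y^{1/3}N(y)^{-2/3}$. For each
fixed $q>1$,
\begin{equation}\label{eq:gauge}
\begin{gathered}
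N(y)\le Cy,\qquad \tau_N(y)\ge cy^{-1/3},\qquad
\tau_N(y)N(y)=\sqrt{y/\tau_N(y)},\\
\sum_{k\ge0}\tau_N(q^ky)\asymp\int_y^\infty (uN(u))^{-2/3}\,\d u .
\end{gathered}
\end{equation}
Each of the two main theorems uses one of the next two hypotheses.

\begin{hypothesis}\label{hp:tree}
$G$ is a tree, and $S$ is a set consisting of all its leaves but at most
one. There are a gauge $N$, a number $y_*\ge1$ and a probability $\varpi$ on
the unit sphere of $\R^n$ such that the span of
$\operatorname{supp}\varpi$ contains $\one_\mv$ for all $\mv\in S$, and
\[
\nu(B)\ge\int\!\!\int_{y_*}^\infty \one_B(e^{-y}\theta)\,
\frac{N(y)}{y}\,\d y\,\varpi(\d\theta)\qquad\text{for all Borel sets }B.
\]
\end{hypothesis}

Independent stable, tempered stable or gamma inputs at the nodes of $S$
satisfy this with $N(y)=cy$, for which $I(N)<\infty$.

\begin{hypothesis}\label{hp:chain}
$G$ is a chain, $\nu$ is carried by the span of $\one_-$ and $\one_+$, and
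$\nu(|z|>e^{-y})\le N(y)$ for all $y\ge1$, where $N$ is a gauge.
\end{hypothesis}

Positive constants $c,C$ may depend on the data and on the bounds $M,R,T$ in
force. They do not depend on the parameters $y,s,\tau$ or on the particular
potential. The same applies to the thresholds meant by the word ``large''.

\subsection{The linear evolution}

Let $\VV\subset L^\infty$ consist of the continuous functions on $G$ that
are $H^1$ on each edge. The linear part of \eqref{eq:sys} is the
self-adjoint operator $\AA\le0$ associated with the Dirichlet form
\[
\mathfrak a(u)=\sum_j\mu_j\int_0^1c_j|u_j'|^2\,\d\xi+\sum_ib_i|u(\mv_i)|^2,
\qquad u\in\VV;
\]
see \cite{MR,BMZ}. It has compact resolvent, and its semigroup $\TT(t)$ is
positive and contracts $L^\infty$. Let $\lambda_1\le\lambda_2\le\cdots$ be
the eigenvalues of $-\AA$, with real orthonormal eigenfunctions $e_k$. The
min-max principle gives $c(k-1)^2\le\lambda_k\le Ck^2$.

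A \emph{potential} is a measurable function $V$ on $[0,T]\times G$ with
$|V|\le M$. We denote by $U(t,s)$ the evolution operators of
\begin{equation}\label{eq:lin}
\partial_t\phi=\AA\phi+V\phi .
\end{equation}
Their adjoints are the evolution operators of the time-reversed potential.

\begin{lemma}\label{lem:basic}
The following hold for times in $[0,T]$.
\begin{enumerate}
\item[(a)] $U(t,s)$ has norm at most $e^{M(t-s)}$ on $\HH$ and on
$L^\infty$, and at most $C(t-s)^{-1/2}$ from $\HH$ to $L^\infty$.
\item[(b)] For $z\in\R^n$ one has $\|\AA\TT(t)z\|\le Ct^{-3/4}|z|$ and
$\|U(t,s)z-U(t,s')z\|\le C|s-s'|^{1/4}|z|$.
\item[(c)] For $K\ge2$, the $K$-th singular value of $U(t,s)$ is at most
$e^{(M-cK^2)(t-s)}$.
\item[(d)] Solutions of \eqref{eq:lin} satisfy
$\|\phi(\vartheta t)\|\le C\|\phi(0)\|^{1-\vartheta}\|\phi(t)\|^\vartheta$ for
$0<\vartheta<1$. If $\mathfrak a(\phi(0))\le\lambda\|\phi(0)\|^2$, then
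$\|\phi(t)\|\ge ce^{-\lambda t}\|\phi(0)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $0\le U(t,s)\le e^{M(t-s)}\TT(t-s)$ and
$\VV\subset L^\infty$.

For (b), let $z_\delta\in\VV$ have node values $z$ and fall linearly to zero
within distance $\delta$ of the nodes. Then
$\|z-z_\delta\|^2\le C\delta|z|^2$ and
$\mathfrak a(z_\delta)\le C|z|^2/\delta$. With $\delta=c\sqrt t$, the
spectral theorem gives $\|\TT(t)z-z\|+t\|\AA\TT(t)z\|\le Ct^{1/4}|z|$.
Duhamel's formula gives the second claim.

The exterior power $\Lambda^KU$ acts on antisymmetric functions of $K$
variables. It is the evolution obtained by perturbing $\Lambda^K\TT$ with
the potential $\sum_aV(t,\xi_a)$, which is bounded by $KM$. Its norm, the
product of the first $K$ singular values of $U$, is thus at most
$\exp((KM-\lambda_1-\dots-\lambda_K)(t-s))$. This proves (c).

Part (d) is the logarithmic convexity of \cite{BT}. By density let
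$0\ne\phi(0)\in\VV$. Put $Q=\mathfrak a(\phi)/\|\phi\|^2$ and
$r=-\AA\phi-Q\phi$. Then
$Q'=2(\langle r,V\phi\rangle-\|r\|^2)/\|\phi\|^2\le M^2/2$ and
$|(\log\|\phi\|)'+Q|\le M$. This gives the lower bound, and shows that
$\log\|\phi\|$ is within a constant of a convex function.
\end{proof}

\subsection{The solution map}

We need a pathwise version of the solution of \cite{BMZ}. Let $F$ act as
$f_j$ on the $j$-th edge and as zero at the nodes. For a c\`adl\`ag path
$\ell:[0,T]\to\R^n$ with $\ell(0)=0$, set
\[
Z(t)=\ell(t)+\int_0^t\AA\TT(t-s)\ell(s)\,\d s .
\]
For $\ell=L$ this is the stochastic convolution, integrated by parts. By
Lemma \ref{lem:basic}(b), $\|Z(t)\|\le C\sup|\ell|$, which bounds the node
values of $Z$. For step paths, the maximum principle on each edge then gives
$\|Z(t)\|_\infty\le C\sup|\ell|$. Uniform approximation extends this to all
$\ell$.

For $x\in L^\infty$, the equation $Y'=\AA Y+F(Y+Z)$, $Y(0)=x$, has a unique
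local bounded mild solution. Writing $F(Y+Z)=VY+F(Z)$ with $V\le\eta$, we
obtain
$\|Y(t)\|_\infty\le e^{\eta t}(\|x\|_\infty+t\sup\|F(Z)\|_\infty)$. Thus
$X^{x,\ell}=Y+Z$ is global, and is bounded in terms of $T$, $\|x\|_\infty$
and $\sup|\ell|$. Similarly, pointwise on $G$,
\begin{equation}\label{eq:lip}
|X^{x,\ell}(t)-X^{x',\ell}(t)|\le e^{\eta t}\,\TT(t)|x-x'| .
\end{equation}
This extends the solution to $x\in\HH$. It is Borel in $(x,\ell)$,
c\`adl\`ag in $\HH$ with the same jumps as $\ell$, and bounded on
$[t_0,T]\times G$ for every $t_0>0$. We write $X^x=X^{x,L}$, and $P_t$ for
the transition semigroup of this Markov process. The total variation
distance $\tv$ is normalized to be at most one.

Suppose that $\ell-\ell'$ is the sum of absolutely summable jumps $z_i$ at
times $t_i$, and that both solutions are bounded from time $s$ on. Then
$w=X^{x,\ell}-X^{x',\ell'}$ satisfies
\begin{equation}\label{eq:diff}
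w(t)=U(t,s)w(s)+\sum_{s<t_i\le t}U(t,t_i)z_i,\qquad
V=\int_0^1F'(X^{x',\ell'}+\vartheta w)\,\d\vartheta .
\end{equation}

\section{The linear deterministic problem}\label{sec:lin}

\subsection{A comparison principle for impulses}

\begin{lemma}\label{lem:compare}
Let $G$ be a chain, $t_0,\dots,t_p\in[0,t]$ and
$h_0,\dots,h_p\in\{\one_-,\one_+\}$. If $t_0=0$, we also allow any
nonnegative $h_0\in\HH$. For $\delta\ge0$ set
\[
D_V=\min_{a\in\R^p}\Big\{\Big\|U(t,t_0)h_0-\sum_{i=1}^pa_iU(t,t_i)h_i\Big\|^2
+\delta^2|a|^2\Big\},
\]
and let $D_0$ be the same quantity for $V=0$. Then
\[
e^{-(4p+2)Mt}D_0\le D_V\le e^{(4p+2)Mt}D_0 .
\]
\end{lemma}

\begin{proof}
Identify $G$ with an interval. Let $\mathcal C_k\subset\Lambda^k\HH$ be the
cone of antisymmetric functions that are nonnegative on
$\{\xi_1<\dots<\xi_k\}$. The norm is monotone on this cone.

For $\lambda>0$, the kernel of $(\lambda-\AA)^{-1}$ with respect to
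$\mathfrak m$ is a positive multiple of $u(\xi\wedge\xi')v(\xi\vee\xi')$.
Here $u$ and $v$ solve the homogeneous equation, with all node conditions
except the one at $\mv_+$ and at $\mv_-$ respectively. They are positive,
$u$ increases and $v$ decreases. A kernel of this form with $u/v$
nondecreasing has nonnegative minors on increasing tuples
\cite[Ch.~3]{Ka}. Hence the $k$-th exterior power of the resolvent preserves
$\mathcal C_k$. By Euler's formula so does $\Lambda^k\TT$.

Expand $\Lambda^kU$ in the Dyson series of the potential
$kM+\sum_aV(t,\xi_a)$, whose values lie in $[0,2kM]$. In the order defined
by $\mathcal C_k$ this gives
\[
e^{-kM(s'-s)}\Lambda^k\TT(s'-s)\le\Lambda^kU(s',s)\le
e^{kM(s'-s)}\Lambda^k\TT(s'-s).
\]
The maps $\Phi\mapsto\one_-\wedge\Phi$ and $\Phi\mapsto\Phi\wedge\one_+$
send $\mathcal C_k$ into $\mathcal C_{k+1}$, because $\mv_\pm$ are the
extreme points of the interval. For $I\subset\{0,\dots,p\}$, the exterior
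product of the vectors $U(t,t_i)h_i$, $i\in I$, is obtained up to sign by
alternating these maps with the evolution, in chronological order. (A general
$h_0\ge0$ is the starting element of $\mathcal C_1$.) Therefore the Gram
determinant $g_V(I)$ of these vectors lies within a factor $e^{2|I|Mt}$ of
$g_0(I)$.

For $\delta>0$, the Schur complement formula gives
\[
D_V=\frac{\sum_I\delta^{2(p-|I|)}g_V(I\cup\{0\})}
{\sum_I\delta^{2(p-|I|)}g_V(I)},
\]
with sums over $I\subset\{1,\dots,p\}$. All terms are nonnegative, and the
claim follows. The case $\delta=0$ is the limit $\delta\downarrow0$.
\end{proof}

\subsection{Observation of a tree from its leaves}

In this subsection $G$ and $S$ are as in Hypothesis \ref{hp:tree}, and
$\OO\phi=(\sum_{\mv\in S}|\phi(\mv)|^2)^{1/2}$. The first lemma replaces
analyticity in time, which a rough potential destroys.

\begin{lemma}\label{lem:extra}
There is $c_1\in(0,1)$ such that the following holds for large $y$. Let
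$\phi$ solve \eqref{eq:lin} with $\|\phi(0)\|\le1$, and let $\mv$ be a leaf.
If $|\phi(t,\mv)|\le e^{-y}$ on a subset of $[9/y,10/y]$ of measure at least
$1/(2y)$, then $|\phi(10/y,\mv)|\le e^{-c_1y}$.
\end{lemma}

\begin{proof}
Place $\mv$ at $\xi=0$ on its edge $j$. Regard this edge, with its two
nodes, as a chain. Let $\tilde\phi$ be the solution on this chain with the
restricted datum and potential, and put $z=\phi-\tilde\phi$. Let
$\omega=\chi e^{-k\xi}$, where $k\ge1$ and $\chi$ is smooth, equal to one on
$[0,1/2]$ and zero at $1$. Test both equations with $\omega^2z$. As
$\|z\|\le C$,
\[
\frac{\d}{\d t}\|\omega z\|^2\le2\mu_j\int_0^1c_j\,\omega'^2z^2\,\d\xi
+2M\|\omega z\|^2\le Ck^2\|\omega z\|^2+Ce^{-k}.
\]
Taking for $k$ a small multiple of $y$, we get $|z(t,\mv)|\le Ce^{-cy}$ for
$t\le10/y$.

From now on we work on the chain. For an integer $p\le y$, choose times
$t_1<\dots<t_p$ in $[9/y,10/y]$, at least $1/(2py)$ apart, at which
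$|\phi(t_i,\mv)|\le e^{-y}$. The coefficients of Lagrange extrapolation from
these times to $10/y$ satisfy
\[
\sum_i|a_i|\le\sum_i\frac{(2p)^{p-1}}{(i-1)!\,(p-i)!}\le(4e)^p\le11^p .
\]
Since $\|\AA^p\TT(t)\|\le p!\,t^{-p}$, the extrapolation error for
$t\mapsto\TT(t)\one_\mv$ is at most $9^{-p}$. Apply Lemma \ref{lem:compare}
with $\delta=99^{-p}$ to the time-reversed potential on $[0,10/y]$. The
comparison factor is bounded because $p\le y$. We obtain $a'\in\R^p$ with
$|a'|\le C\,11^p$ and
\[
\Big\|U(10/y,0)^*\one_\mv-\sum_ia_i'\,U(t_i,0)^*\one_\mv\Big\|\le C\,9^{-p}.
\]
Pairing with $\tilde\phi(0)$ gives
$|\phi(10/y,\mv)|\le C9^{-p}+C\sqrt p\,11^p(e^{-y}+e^{-cy})$. Take
$p=\lfloor c'y\rfloor$ with $c'$ small.
\end{proof}

\begin{lemma}\label{lem:carl}
There is $C_1$ such that, for large $s$, every solution of \eqref{eq:lin} on
a closed interval $J$ of length $C_1/s$ satisfies
\[
\min_J\|\phi\|\le e^{C_1s}\max_J\OO\phi+e^{-s}\max_J\|\phi\| .
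\]
\end{lemma}

\begin{proof}
Root the tree at a leaf so that all other leaves belong to $S$. The depth of
a node is its graph distance from the root. An edge of depth $d$ joins nodes
of depths $d$ and $d-1$. Reparametrize it by $\int c_j^{-1/2}\d\xi$ as
$[0,l_j]$, with $l_j$ on the side of the root. Then
$\AA=\AA_0+\beta\partial_\xi$, where $\beta$ is bounded and lives on the
edges, $\AA_0\phi=\phi''$ on the edges, and
\begin{equation}\label{eq:node}
\AA_0\phi(\mv)=-b\,\phi(\mv)+\alpha_0\phi_0'(0)-\sum_j\alpha_j\phi_j'(l_j)
\end{equation}
with positive coefficients $\alpha$. Here the index $0$ denotes the edge
from $\mv$ towards the root, and $j$ runs over the other edges at $\mv$. At
the root, terms with index $0$ are omitted.

Let $\psi\ge0$ be continuous on $G$ and zero at the root, with
$\psi'=-3d+\xi/l_j$ on edges of depth $d$. Set $W=s^de^{s\psi}$ on edges of
depth $d$, and $W=s^{d+1}e^{s\psi}$ at nodes of depth $d$.

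\emph{Step 1.} We claim that for complex $\phi\in D(\AA)$ and
$\zeta\in\mathbb C$ with $|\Re\zeta|\le s^2$,
\begin{equation}\label{eq:res}
s^3\|W\phi\|^2+s\|W\phi'\|^2\le C\|W(\zeta-\AA_0)\phi\|^2
+e^{Cs}(\OO\phi)^2,
\end{equation}
where $\phi'$ is taken to be zero at the nodes. Let $k^2=\zeta$ with
$\Re k\ge0$, and let $\varkappa=s+|k|$. The bound on $\Re\zeta$ gives
$\varkappa\asymp s+\Re k$. Put
\[
u=e^{s\psi}\phi,\quad H^\pm=e^{s\psi}(\phi'\pm k\phi),\quad
g=e^{s\psi}(\zeta-\AA_0)\phi,\quad
B=\varkappa|e^{s\psi}\phi'|^2+\varkappa^3|u|^2 .
\]
On an edge $[0,l]$ we have
\[
(H^\pm)'=(s\psi'\pm k)H^\pm-g,\qquad u'=(s\psi'-k)u+H^+,
\]
and $\Re(s\psi'-k)\le-c\varkappa$. Let $\sigma=s\psi'+\Re k$, so that
$\sigma'\ge cs$. Integrating the inequality $|g|^2\ge-\sigma(|H^+|^2)'$ by
parts bounds $s\|H^+\|^2$ by $C(\|g\|^2+B(0)+B(l))$. The equation for $u$
gives $\varkappa^2\|u\|^2\le C(\|H^+\|^2+\varkappa|u(0)|^2)$. Thus, with
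norms taken on the edge,
\begin{equation}\label{eq:edge}
s^3\|u\|^2+s\|e^{s\psi}\phi'\|^2\le C\big(\|g\|^2+B(0)+B(l)\big).
\end{equation}

Let $\mathcal B$ be the sum of $B(0)+B(l)$ over all edges. Write
$a\lesssim a'$ for $a\le Ca'+Ce^{-cs}\mathcal B$. Call a node of depth $d$
\emph{low} if $\Re k\le(3d+1)s$, and \emph{high} otherwise. Variation of
constants gives three bounds on an edge.
\begin{enumerate}
\item[(i)] Always $\varkappa|H^-(l)|^2\lesssim\|g\|^2$.
\item[(ii)] If the node at $l$ is low, then $\sigma\le-s$ on the edge and
$\varkappa\le Cs$. Solving forwards for $H^+$ and then for $u$ gives
$B(l)\lesssim\|g\|^2$.
\item[(iii)] If the node at $0$ is high, then $\sigma\ge c\varkappa$ on the
edge. Solving backwards gives $\varkappa|H^+(0)|^2\lesssim\|g\|^2$.
\end{enumerate}
We deduce that at every node
\begin{equation}\label{eq:vertex}
s^{-2}B_0(0)+\sum_jB_j(l_j)+s^3|u(\mv)|^2\lesssim
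s^{-2}\|g_0\|^2+\sum_j\|g_j\|^2+|g(\mv)|^2+e^{Cs}(\OO\phi)^2 .
\end{equation}
Indeed, at a low node \eqref{eq:node} gives
\[
s^{-2}B_0(0)\le C\Big(s^3|u(\mv)|^2+\sum_jB_j(l_j)+|g(\mv)|^2\Big).
\]
If there is an edge $j$, then $s^3|u(\mv)|^2\le B_j(l_j)$ and (ii) applies.
If there is none, then $\mv\in S$ and
$s^3|u(\mv)|^2\le e^{Cs}(\OO\phi)^2$. At a high node we rewrite
\eqref{eq:node} as
\[
\Big(k^2+b+k\alpha_0+k\sum_j\alpha_j\Big)u(\mv)
=\alpha_0H_0^+(0)-\sum_j\alpha_jH_j^-(l_j)+g(\mv).
\]
The coefficient on the left has modulus at least $c\varkappa^2$. By (i) and
(iii),
\[
\varkappa^3|u(\mv)|^2\lesssim
s^{-2}\Big(\|g_0\|^2+\sum_j\|g_j\|^2\Big)+|g(\mv)|^2 .
\]
Since $B\le C(\varkappa|H^\pm|^2+\varkappa^3|u|^2)$ for either sign,
\eqref{eq:vertex} follows from (i) and (iii) again.

Multiply \eqref{eq:vertex} by $s^{2d+2}$, where $d$ is the depth of $\mv$,
and sum over the nodes. The left side dominates $\mathcal B$, so the terms
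$s^Ce^{-cs}\mathcal B$ are absorbed. Each edge of depth $d$ appears with
weight $s^{2d}$ on both sides. With \eqref{eq:edge} this proves
\eqref{eq:res}.

\emph{Step 2.} By Plancherel's theorem, for $\Phi\in H^1(\R;\HH)\cap
L^2(\R;D(\AA))$ with compact support, and for affine $\gamma$ with
$|\gamma'|\le s^2$,
\begin{equation}\label{eq:carl}
\int e^{2\gamma}\big(s^3\|W\Phi\|^2+s\|W\partial_\xi\Phi\|^2\big)\d t\le
C\int e^{2\gamma}\big(\|W(\partial_t-\AA_0)\Phi\|^2
+e^{Cs}(\OO\Phi)^2\big)\d t .
\end{equation}
Now take $\gamma(t)=-\varepsilon^2s^3t^2$ and $\rho=1/(2\varepsilon^2s)$, so
that $|\gamma'|\le s^2$ on $[-\rho,\rho]$. Choose a partition
$\sum_i\chi_i^2=1$ whose supports have length
$2\varepsilon^{-1}s^{-3/2}$, with $\sum_i|\chi_i'|^2\le C\varepsilon^2s^3$.
On each support $\gamma$ is within $4$ of its tangent lines. Apply
\eqref{eq:carl} to each $\chi_i\Phi$ with a tangent line, and sum. For small
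$\varepsilon$ the commutators are absorbed. So \eqref{eq:carl} holds for
this $\gamma$ when $\Phi$ is supported in $[-\rho,\rho]$, with $C$
independent of $\varepsilon$. For large $s$ we may replace $\AA_0$ by
$\AA+V$.

Center $J$ at zero and take $C_1\ge\varepsilon^{-2}$. Let $\Phi=\chi\phi$,
where $\chi$ is supported in $(-\rho,\rho)$, equals one on
$[-\rho/2,\rho/2]$, and satisfies $|\chi'|\le Cs$. This is admissible by
maximal regularity. We have $\gamma\ge-1$ for $|t|\le s^{-3/2}$, and
$\gamma\le-s/(16\varepsilon^2)$ where $\chi'\ne0$. As $1\le W\le e^{Cs}$,
\[
\min_J\|\phi\|\le e^{Cs}\Big(\max_J\OO\phi
+e^{-s/(16\varepsilon^2)}\max_J\|\phi\|\Big).
\]
Fix $\varepsilon$ small, and then $C_1$ large.
\end{proof}

\begin{proposition}\label{prop:obs}
There are $\kappa\in(0,1)$ and $C_2$ such that the following holds for large
$y$ and $C_2/y\le\tau\le1$. If $\phi$ solves \eqref{eq:lin} with
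$\max_{[0,\tau]}\|\phi\|\le1$ and $\|\phi(\tau)\|\ge e^{-\kappa y}$, then
the set $\{t\in[0,\tau]:\OO\phi(t)>e^{-y}\}$ has measure at least
$\tau/(4C_2)$.
\end{proposition}

\begin{proof}
Let $s=c_1y/(C_1+1)$, and define $C_2$ by $C_2/y=C_1/s+10/y$. The interval
$[0,\tau]$ contains at least $\tau y/(2C_2)$ nonoverlapping intervals of
length $C_2/y$. If the conclusion fails, one of them meets the set in
measure less than $1/(2y)$. By Lemma \ref{lem:extra},
$\OO\phi\le\sqrt n\,e^{-c_1y}$ on its final part of length $C_1/s$. Lemmas
\ref{lem:carl} and \ref{lem:basic}(a) then give
$\|\phi(\tau)\|\le Ce^{-s}$. This is a contradiction for
$\kappa=c_1/(2C_1+2)$.
\end{proof}

\subsection{Sparse impulses on a chain}

In this subsection $G$ is a chain.

\begin{lemma}\label{lem:spec}
The numbers $|e_k(\mv_\pm)|$ and $\lambda_{k+1}-\lambda_k$ are at least
$(k+1)^{-C}$. The products $e_k(\mv_-)e_k(\mv_+)$ alternate in sign.
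\end{lemma}

\begin{proof}
For $\lambda\ge0$, let $u_\lambda$ solve $\AA u=-\lambda u$ with
$u(\mv_-)=1$, ignoring the condition at $\mv_+$. For any solution of the
differential equation, the energy $(c_ju')^2+(1+\lambda)c_ju^2$ changes by a
bounded factor along an edge. It changes by at most a factor $C(1+\lambda)$
across a node. With variation of constants this gives
$\|u_\lambda\|+\|\partial_\lambda u_\lambda\|\le(2+\lambda)^C$. The
eigenvalues are simple and $e_k=\pm u_{\lambda_k}/\|u_{\lambda_k}\|$. This
bounds $|e_k(\mv_-)|$ below, and the other end is symmetric. Orthogonality
gives $1\le\|u_{\lambda_{k+1}}-u_{\lambda_k}\|$, which bounds the gaps.

Finally, $\sum_ke_k(\mv_-)e_k(\mv_+)/(\lambda-\lambda_k)$ is the value of
$(\lambda+\AA)^{-1}\one_-$ at $\mv_+$. If it vanished, that function would
have zero Cauchy data at $\mv_+$ and would be identically zero. So the sum
has no zero between consecutive poles, and its residues alternate.
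\end{proof}

\begin{proposition}\label{prop:sparse}
Let $y$ be large, $y^{-1/2}\le\tau\le1$ and
$K=\lceil\sqrt{y/\tau}\,\rceil$. Write $R(s)=U(\tau,\tau-s)$, and call $s$
an age. There is $c_2\in(0,1/2]$ such that:
\begin{enumerate}
\item[(a)] There are $K$ ages $s_i\in[\tau/2,\tau]$ such that, for every
$h\in\HH$, the vector $R(\tau)h$ is within $e^{-c_2y}\|h\|$ of the span of
the $R(s_i)\one_-$.
\item[(b)] Let $A\subset[0,\tau]$ have at most $13K$ elements, and let
$z:A\to\operatorname{span}(\one_-,\one_+)$. For every $s\in A$,
\[
|z(s)|\prod_{s'\in A\setminus\{s\}}|s-s'|\le
y^{CK}e^{Cys/\tau}\Big\|\sum_{s'\in A}R(s')z(s')\Big\| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $K\le2y^{3/4}$, so $y^{CK}=e^{o(y)}$. Split $h$ into its positive
and negative parts, and treat the two components of $z(s)$ separately. Each
claim then bounds the distance of one response from the span of at most
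$26K$ others. By Lemma \ref{lem:compare} we may assume $V=0$.

(a) Let $\delta=\tau/(2K^2)$ and $s_i=\tau/2+i\delta$ for $0\le i<K$. Choose
a polynomial $Q$ of degree less than $K$ with
\[
Q(e^{-\lambda_k\delta})\,e_k(\mv_-)=e^{-\lambda_k\tau/2}\langle h,e_k\rangle,
\qquad k\le K .
\]
By Lemma \ref{lem:spec} the interpolation points are at least $y^{-C}$
apart, and $|Q|\le y^{CK}\|h\|$ on $[0,1]$. The vector
$\TT(\tau)h-\TT(\tau/2)Q(\TT(\delta))\one_-$ is orthogonal to
$e_1,\dots,e_K$. Its norm is therefore at most
$y^{CK}e^{-\lambda_{K+1}\tau/2}\|h\|$, and $\lambda_{K+1}\tau\ge cy$.

(b) We count level crossings, as in the discrete Tur\'an inequality of
\cite{FY}. Let $z_\pm$ be the components of $z$, let
$Q_\pm(\lambda)=\sum_{s'\in A}z_\pm(s')e^{-\lambda s'}$, and let $r$ be the
norm on the right side. Then
\begin{equation}\label{eq:two}
|Q_-(\lambda_k)e_k(\mv_-)+Q_+(\lambda_k)e_k(\mv_+)|\le r .
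\end{equation}
For $k\le80K$ we have $|e_k(\mv_\pm)|\ge y^{-C}$. Fix any
$\varepsilon>y^Cr$. Each of the six functions $Q_\pm$,
$Q_\pm-\varepsilon$, $Q_\pm+\varepsilon$ is a real exponential sum with at
most $13K+1$ terms. It is identically zero or has at most $13K$ real zeros.
So there is $k\le79K$ such that none of the six changes sign on
$[\lambda_k,\lambda_{k+1}]$. By Lemma \ref{lem:spec}, at one endpoint of
this interval the two terms in \eqref{eq:two} do not have opposite signs.
There $|Q_\pm|<\varepsilon$, and hence $|Q_\pm|\le\varepsilon$ on the whole
interval.

Choose $\delta=y^{-C}$ with $13K\delta\le\lambda_{k+1}-\lambda_k$, and let
$\Theta$ be translation by $\delta$. Apply
$\prod_{s'\ne s}(\Theta-e^{-\delta s'})$ to $Q_\pm$ and evaluate at
$\lambda_k$. This gives
\[
|z_\pm(s)|\,e^{-\lambda_ks}\prod_{s'\ne s}|e^{-\delta s}-e^{-\delta s'}|
\le2^{13K}\varepsilon .
\]
Each factor is at least $c\delta|s-s'|$, and $\lambda_k\le Cy/\tau$. Let
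$\varepsilon$ decrease to $y^Cr$.
\end{proof}

\section{The stochastic problem}\label{sec:main}

\subsection{Smoothing on trees}

Assume Hypothesis \ref{hp:tree}. We first show that impulses at random times
are efficient controls. We use the $\varepsilon$-net theorem for half-spaces
\cite{HW,BEHW} in the following form. For each $\varepsilon>0$ there are
$C,c>0$ such that, for any probability on $\R^K$ and any $p\ge CK$, an
independent sample of size $p$ meets every closed half-space of measure at
least $\varepsilon$, with probability at least $1-2e^{-cp}$.

\begin{lemma}\label{lem:control}
There is $C_3\ge1$ such that the following holds for large $y$,
$y^{-1/2}\le\tau\le1/3$, $p\ge C_3\sqrt{y/\tau}$ and any fixed potential.
Let $(t_i,\theta_i)$, $i\le p$, be independent with law
$\mathrm{Unif}[0,\tau]\otimes\varpi$. With probability at least
$1-2e^{-cp}$, for every $h\in\HH$ there is $a\in\R^p$ such that
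\[
\sum_i|a_i|\le e^{y/9}\|h\|,\qquad
\Big\|U(3\tau,0)h+\sum_ia_iU(3\tau,t_i)\theta_i\Big\|_\infty
\le e^{-\kappa y/30}\|h\| .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(c) there is an orthogonal projection $\pi$, of rank
at most $C\sqrt{y/\tau}$, with $\|(1-\pi)U(2\tau,\tau)^*\|\le e^{-y}$. We
work on the event that the vectors $\pi U(\tau,t_i)\theta_i$ form an
$\varepsilon$-net for half-spaces, for a constant $\varepsilon$ specified
below. We claim that for all $\phi\in\HH$,
\begin{equation}\label{eq:dual}
\|U(2\tau,0)^*\phi\|\le
e^{y/9}\max_i|\langle\theta_i,U(2\tau,t_i)^*\phi\rangle|
+e^{-\kappa y/20}\|\phi\| .
\end{equation}
We may assume that $\|\phi\|=1$ and that the left side exceeds
$e^{-\kappa y/20}$. Put $\psi=\pi U(2\tau,\tau)^*\phi$. Apply Proposition
\ref{prop:obs}, with $y/10$ in place of $y$, to the solution
$t\mapsto e^{-M}U(\tau,\tau-t)^*\psi$. It shows that
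$\OO(U(\tau,t)^*\psi)\ge e^{-y/10}$ for a fixed proportion of the times
$t\in[0,\tau]$.

For $g\in\HH$, let $g^\circ$ be its projection on the span of
$\operatorname{supp}\varpi$. Then $|g^\circ|\ge\OO g$ and
$\int\langle\theta,g\rangle^2\varpi(\d\theta)\ge c|g^\circ|^2$, while
$|\langle\theta,g\rangle|\le|g^\circ|$ on the support. Hence
$|\langle\theta,g\rangle|\ge c\,\OO g$ with $\varpi$-probability at least
$c$. It follows that, for one choice of sign,
$\pm\langle\pi U(\tau,t)\theta,\psi\rangle\ge ce^{-y/10}$ with probability
at least a constant. This constant is our $\varepsilon$. Some sample point
lies in that half-space, and for it
\[
|\langle\theta_i,U(2\tau,t_i)^*\phi\rangle|\ge ce^{-y/10}-Ce^{-y}
\ge e^{M-y/9}.
\]
This proves \eqref{eq:dual}.

The right side of \eqref{eq:dual} is the support function of the closed
convex set of vectors $\sum_ia_iU(2\tau,t_i)\theta_i+g$ with
$\sum_i|a_i|\le e^{y/9}$ and $\|g\|\le e^{-\kappa y/20}$. This set therefore
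contains $-U(2\tau,0)h$ whenever $\|h\|\le1$. Apply $U(3\tau,2\tau)$ and
Lemma \ref{lem:basic}(a).
\end{proof}

The next lemma hides these controls in the sizes of the jumps.

\begin{lemma}\label{lem:step}
Let $I(N)<\infty$ and $R>0$. There are $q>1$ and $C_4$ such that the
following holds for large $y$, with $\tau=C_4\tau_N(y)$. If
$\|x\|_\infty\le R$ and $\|x-x'\|_\infty\le e^{-y}$, then $L$ and a process
$\tilde L$ on $[0,3\tau]$ can be realized on one probability space so that
\[
\tv\big(\mathrm{Law}(L),\mathrm{Law}(\tilde L)\big)+
\P\big(\|X^{x,L}(3\tau)-X^{x',\tilde L}(3\tau)\|_\infty>e^{-qy}\big)
\le C\tau .
\]
\end{lemma}

\begin{proof}
Let $M$ bound $|f_j'|$ on an interval containing all values of all solutions
on $[0,1]$ with datum bounded by $R+1$ and path bounded by $4$. Put
$C_4=(8C_3)^{2/3}$. By \eqref{eq:gauge}, $\tau\to0$ as $y\to\infty$,
$\tau\ge cy^{-1/3}$, and $\tau N(y)=8C_3\sqrt{y/\tau}$.

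Since $N(u)/u\ge N(y)/y$ for $u\le y$, Hypothesis \ref{hp:tree} allows us to
write
\[
L=L^0+\sum_{i=1}^pr_i\theta_i\one_{[t_i,\infty)} .
\]
Here $p$ is Poisson with mean $\tau N(y)/4$, the $(t_i,\theta_i)$ are as in
Lemma \ref{lem:control}, and $-\log r_i$ is uniform on $[y/4,y/2]$. These
variables and $L^0$ are independent. A L\'evy process satisfies
$\P(\sup_{[0,t]}|L|>1)\le Ct$, and $e^{-c\sqrt y}\le\tau$. So, outside an
event of probability $C\tau$,
\begin{equation}\label{eq:event}
C_3\sqrt{y/\tau}\le p\le Cy,\qquad \sup_{[0,3\tau]}|L^0|\le2 .
\end{equation}

The potential $V=F'(X^{x,L^0})$ is independent of the selected jumps. Apply
Lemma \ref{lem:control} to it, conditionally on $L^0$ and $p$, with
$h=x'-x$. Let $a$ be the first rational vector, in a fixed enumeration,
that satisfies its bounds up to a factor two. Put $a=0$ if there is none or
if \eqref{eq:event} fails; this exceptional event has probability at most
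$C\tau$. Then $\sum_i|a_i|\le Ce^{-8y/9}$, and $a$ is a measurable function
of $L^0$, $p$ and the $(t_i,\theta_i)$ alone. Define $\tilde L$ by replacing
$r_i$ with $r_i+a_i$.

Given the other variables, this is a fixed translation of $(r_i)$. The
density of $r_i$ is $4/(yr)$ on $[e^{-y/2},e^{-y/4}]$, and its variation on
$\R$ is at most $e^{y/2}$. The laws of $L$ and $\tilde L$ are therefore
within $Ce^{y/2-8y/9}\le\tau$ of each other.

Outside the exceptional event, \eqref{eq:diff} shows that on $[0,3\tau]$ the
difference $w=X^{x',\tilde L}-X^{x,L}$ satisfies
$\|w\|_\infty\le Ce^{-8y/9}$. It also shows that
$\|X^{x,L}-X^{x,L^0}\|_\infty\le Cye^{-y/4}$. So the potential in the
equation for $w$ is within $Cye^{-y/4}$ of $V$. Duhamel's formula gives
\[
\|w(3\tau)\|_\infty\le Ce^{-(1+\kappa/30)y}+Cye^{-y/4-8y/9}.
\]
Take $q=1+\kappa/40$.
\end{proof}

\begin{theorem}\label{th:smooth}
Assume Hypotheses \ref{hp:basic} and \ref{hp:tree}, with $I(N)<\infty$. For
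every $t>0$, the map $x\mapsto P_t(x,\cdot)$ is continuous from $\HH$ to the
probability measures with the total variation distance. In particular $P_t$
is strong Feller.
\end{theorem}

\begin{proof}
Fix $T,R>0$, and take $q,C_4$ from Lemma \ref{lem:step}. Let $y_k=q^ky$,
$\tau_k=C_4\tau_N(y_k)$ and $T_k=T-3\sum_{i<k}\tau_i$. By \eqref{eq:gauge},
all $T_k$ are positive for large $y$. Let $\varphi:\HH\to[0,1]$ be
Lipschitz, and set
\begin{align*}
\rho_k(x)&=\P\Big(\sup_{t\le T_k}\|X^x(t)\|_\infty>R\Big),\\
\Delta_k&=\sup_{\|x-x'\|_\infty\le e^{-y_k}}
\big(|P_{T_k}\varphi(x)-P_{T_k}\varphi(x')|-\rho_k(x)\big)^+,
\end{align*}
where $x,x'\in L^\infty$. If $\|x\|_\infty>R$ then $\rho_k(x)=1$, so such
points do not contribute. For the others we use Lemma \ref{lem:step}. The
Markov property gives $\E\rho_{k+1}(X^x(3\tau_k))\le\rho_k(x)$, and hence
$\Delta_k\le\Delta_{k+1}+C\tau_k$. By \eqref{eq:lip}, $\Delta_k\to0$. Thus
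$\Delta_0\le C\sum_k\tau_k$, with $C$ independent of $\varphi$.

Such functions $\varphi$ determine $\tv$. So for
$\|x-x'\|_\infty\le e^{-y}$,
\[
\tv\big(P_T(x,\cdot),P_T(x',\cdot)\big)\le
\P\Big(\sup_{t\le T}\|X^x(t)\|_\infty>R\Big)
+C_R\int_y^\infty\frac{\d u}{(uN(u))^{2/3}} .
\]
Let $y\to\infty$ and then $R\to\infty$. This proves continuity on
$L^\infty$. If $x_k\to x$ in $\HH$, then $X^{x_k}(T)\to X^x(T)$ in
$L^\infty$ by \eqref{eq:lip}. Dominated convergence gives the claim for
$t=2T$.
\end{proof}

\begin{corollary}\label{cor:mix}
Assume in addition that $\int|z|^2\nu(\d z)<\infty$ and
$uf_j(u)\le C-cu^2$, as holds for the FitzHugh-Nagumo reaction. Then for
each $x\in\HH$ there is an invariant probability $\pi_x$ with
\[
\tv(P_t(x,\cdot),\pi_x)\le C(1+\|x\|)e^{-ct}.
\]
The measures $\pi_x$ span a finite dimensional space.
\end{corollary}

\begin{proof}
It\^o's formula for the square of the norm and the trace inequality give
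$\E\|X^x(t)\|^2\le e^{-ct}\|x\|^2+C$. Moreover $X^x(1)-Z(1)$ is bounded in
$\VV$ in terms of $\|x\|$ and $\sup_{[0,1]}|L|$. So for any ball
$B\subset\HH$, the measures $P_t(x,\cdot)$ with $t\ge1$ and $x\in B$ are
tight.

Write $P_2(x,\cdot)=\int P_1(x,\d z)P_1(z,\cdot)$. Tightness, Theorem
\ref{th:smooth} and the compactness of closed convex hulls of compact sets
show that these measures, for $x\in B$, form a totally bounded set in total
variation. The second moment bound allows us to insert the weight $1+\|z\|$.
Thus $\one_BP_2$ is a compact operator on the space of Borel functions with
norm $\sup|\varphi(x)|/(1+\|x\|)$. On that space $\one_{B^c}P_2$ has norm
less than one if $B$ is large, and the $P_t$ are uniformly bounded. Hence
$P_2$ is quasi-compact. Its peripheral spectral projection $\Pi$ has finite
rank, and $\|P_t(1-\Pi)\|\le Ce^{-ct}$.

The range of $\Pi$ consists of continuous functions. On it $P_t$ is a
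bounded continuous matrix semigroup with unimodular spectrum. So it is
spanned by functions $h\ne0$ with $P_th=e^{i\omega t}h$. It remains to show
that $\omega=0$. Choose $x$ with $h(x)\ne0$, and a Krylov-Bogoliubov limit
$\pi$ starting from $x$. Since $P_t|h|\ge|h|$, we have
$\int|h|\,\d\pi>0$. Expanding the square gives
$\E_\pi|h(X(t))-e^{i\omega t}h(X(0))|^2=0$. If $\omega\ne0$, the law of $h$
under $\pi$ is thus rotation invariant and is not carried by a countable
set. For $\pi$-almost all $z$, the measure $P_1(z,\cdot)$ is carried by
$\{h=e^{i\omega}h(z)\}$. So uncountably many of these measures are pairwise
singular. This contradicts Theorem \ref{th:smooth}, since $\HH$ is
separable.
\end{proof}

\subsection{Perfect memory on chains}

\begin{theorem}\label{th:memory}
Assume Hypotheses \ref{hp:basic} and \ref{hp:chain}, with $I(N)=\infty$, and
let $T>0$. There is a Borel set $\mathcal R$ of paths on $[0,T]$, with
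$\P(L\in\mathcal R)=1$, such that $(x,\ell)\mapsto X^{x,\ell}(T)$ is
injective on $\HH\times\mathcal R$. Consequently one Borel function of
$X^x(T)$ recovers $x$ and $L|_{[0,T]}$ almost surely, for every $x\in\HH$,
and the measures $P_T(x,\cdot)$ are pairwise singular.
\end{theorem}

\begin{proof}
\emph{Step 1: the set of paths.} Since $N(y)\le Cy$, we have
$\int_{|z|\le e^{-y}}|z|\,\nu(\d z)\le Cye^{-y}$. So $L$ is a fixed linear
drift plus an absolutely convergent sum of jumps at the ends. Call a jump
\emph{$y$-large} if its size exceeds $e^{-y}$. Let $\mathcal R$ consist of
the paths of this form such that, for all sufficiently large integers $y$:
\begin{enumerate}
\item[(i)] the jumps that are not $y$-large have total size at most
$e^{-y/2}$;
\item[(ii)] the times of the $y$-large jumps are at least $y^{-4}$ apart;
\item[(iii)] each interval of the grid of mesh $\sqrt y/N(y)$ contains at
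most $2\sqrt y$ of these times.
\end{enumerate}
These conditions fail with probabilities at most $Cye^{-y/2}$, $Cy^{-2}$ and
$Cye^{-c\sqrt y}$. By Borel-Cantelli, $\P(L\in\mathcal R)=1$. If
$\tau\le\min(1,\tau_N(y))$, then by (iii) and \eqref{eq:gauge} an interval
of length $\tau$ contains at most $2\tau N(y)+4\sqrt y\le6\sqrt{y/\tau}$
jumps that are $y$-large.

Let $\ell,\ell'\in\mathcal R$ and $w=X^{x,\ell}-X^{x',\ell'}$, and suppose
that $w(T)=0$. Fix $T_0\in(0,T)$. On $[T_0,T]$ formula \eqref{eq:diff} holds
with a bounded potential. Constants may now depend on $T_0$ and on the two
solutions.

\emph{Step 2: a step backwards.} We claim that there are $\varepsilon>0$
and an integer $q\ge2$ with the following property. Let $y$ be a large
integer, $y^{-1/2}\le\tau\le\min(1,\tau_N(y))$, and $T_0+\tau\le t\le T$.
Then
\begin{equation}\label{eq:back}
\|w(t)\|\le e^{-y}\quad\Longrightarrow\quad
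\|w(t')\|\le e^{-y/q}\ \text{ for some }
t'\in[t-\varepsilon\tau/2,\,t-\varepsilon\tau/4].
\end{equation}

We use Proposition \ref{prop:sparse} on the interval $[t-\tau,t]$. Let $A$
be the set of $s\in[0,\tau)$ such that $\ell$ or $\ell'$ has a $y$-large
jump at $t-s$. Let $z(s)$ be the jump of $\ell-\ell'$ there. Then
$|A|\le12K$, the $z(s)$ are bounded, and by (i)
\[
w(t)=R(\tau)w(t-\tau)+\sum_{s\in A}R(s)z(s)+O(e^{-y/2}).
\]
By part (a) of the proposition, the first term can be replaced by $K$
impulses of age at least $\tau/2$. We obtain a combination of impulses with
at most $13K$ ages, whose norm is at most $Ce^{-c_2y}$. At ages below
$\tau/2$ its coefficients are the $z(s)$.

Let $s\in A$ with $s\le\varepsilon\tau$, where $\varepsilon\le1/4$. By (ii),
all other ages but at most one are at distance at least $y^{-4}/2$ from $s$.
Put $d=e^{-c_2y/2}$, and call two ages \emph{twins} if they are less than
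$d$ apart. If $s$ has no twin, part (b) gives
\[
|z(s)|\le y^{CK}e^{C\varepsilon y}d^{-1}e^{-c_2y}.
\]
If $s$ has a twin $s'$, move the impulse of age $s'$ to age $s$. By Lemma
\ref{lem:basic}(b) this changes the combination by $O(d^{1/4})$, and part
(b) gives
\[
|z(s)+z(s')|\le y^{CK}e^{C\varepsilon y}d^{1/4}.
\]
Fix $\varepsilon$ with $C\varepsilon\le c_2/16$. Since $y^{CK}=e^{o(y)}$,
both bounds are at most $e^{-c_2y/18}$.

Choose $t'$ in the interval in \eqref{eq:back}, and
$t''\in[t-\varepsilon\tau,t-3\varepsilon\tau/4]$, both farther than $d$ from
the times $t-s$, $s\in A$. This is possible because $Kd=o(\tau)$. Neither
time separates a pair of twins. Group the twins in \eqref{eq:diff} and use
Lemma \ref{lem:basic}(b) again. This gives
\[
\|w(r)-U(r,t'')w(t'')\|\le e^{-c_2y/20}\qquad\text{for } r\in\{t',t\}.
\]
In particular $\|U(t,t'')w(t'')\|\le2e^{-c_2y/20}$. Since
$(t'-t'')/(t-t'')\ge1/4$, Lemma \ref{lem:basic}(d) yields
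$\|w(t')\|\le Ce^{-c_2y/80}$. This proves \eqref{eq:back} for any
$q>80/c_2$.

\emph{Step 3: iteration.} Fix a small $\delta>0$ and a large $k_0$. Put
$\tau_k=\min(\delta,\tau_N(q^k))$. Since $I(N)=\infty$, we have
$\sum_k\tau_k=\infty$. Choose $k_1$ with
$\frac\varepsilon4\sum_{k_0<k\le k_1}\tau_k>T$. Starting from $t=T$, apply
\eqref{eq:back} with $(y,\tau)=(q^k,\tau_k)$ for $k=k_1,k_1-1,\dots$, as
long as the current time is at least $T_0+\delta$. By the choice of $k_1$,
this stops before the index $k_0$ is used. Hence
$\|w\|\le\exp(-q^{k_0})$ on a $\delta$-dense subset of $[T_0,T]$.

As $\delta$, $k_0$ and $T_0$ are arbitrary and $w$ is right continuous,
$w=0$ on $[0,T]$. So $x=x'$, and $\ell$ and $\ell'$ have the same jumps,
which means that $\ell=\ell'$. By the Lusin-Souslin theorem, an injective
Borel map between standard Borel spaces has a Borel image and a Borel
inverse. This gives the remaining assertions.
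\end{proof}

\begin{corollary}\label{cor:dich}
Let $G$ be a chain, forced only at $\mv_-$ by a process with L\'evy measure
\[
\nu(\d r)=\frac{N(|\log r|)}{r|\log r|}\,\one_{(0,1/e)}(r)\,\d r .
\]
Suppose that $N$ is a gauge and that $y^{-\varepsilon}N(y)$ is eventually
nondecreasing for some $\varepsilon>0$. If $I(N)<\infty$, then $P_t$ is
strong Feller for all $t>0$. If $I(N)=\infty$, then the measures
$P_t(x,\cdot)$ are pairwise singular for all $t>0$.
\end{corollary}

\begin{proof}
Hypothesis \ref{hp:tree} holds with $S=\{\mv_-\}$. Also
$\nu(r>e^{-y})=\int_1^yN(u)u^{-1}\d u\le CN(y)$, so Hypothesis
\ref{hp:chain} holds with the gauge $CN$.
\end{proof}

If $N(y)=y^\beta(\log y)^\gamma$ for large $y$, with $0<\beta<1$, the first
case occurs exactly when $\beta>1/2$, or $\beta=1/2$ and $\gamma>3/2$.

\subsection{General networks}

Lemma \ref{lem:compare} uses the order of a chain. On other networks a
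counting argument gives a coarser obstruction.

\begin{proposition}\label{prop:count}
Let $G$ be arbitrary. If $\nu(|z|>e^{-y})=o(\sqrt y)$ as $y\to\infty$, then
no $P_t$ is strong Feller.
\end{proposition}

\begin{proof}
The product of two strong Feller kernels is continuous in total variation
\cite[Ch.~1, \S5]{Re}. So it suffices to show that no $P_T$ is continuous in
total variation at $0$.

Choose $R$ large. For large $y$ there is an event $\Omega_y$, of probability
at least $7/8$, on which three bounds hold on $[0,T]$: $|L|\le R$; there are
at most $p_y=o(\sqrt y)$ jumps larger than $e^{-8y}$; and the other jumps
have total size at most $e^{-4y}$. Classify these paths by the number of
large jumps and by their times and sizes, rounded to precision $e^{-8y}$.
There are $\exp(o(y^{3/2}))$ classes. By \eqref{eq:diff} and Lemma
\ref{lem:basic}(b), two paths of one class give values of $X^0(T)$ within
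$e^{-y}$ of each other. So on $\Omega_y$ the point $X^0(T)$ lies in a fixed
union $B_y$ of $\exp(o(y^{3/2}))$ closed balls of radius $e^{-y}$.

Take $K=\lfloor c\sqrt y\rfloor$ with $\lambda_KT\le y/4$. Let $Q_y$ consist
of the vectors $\sum_{k\le K}a_ke_k$ with $a_k\in e^{-y/2}\mathbb Z$ and
$|a_k|\le e^{-y/4}$. It has at least $\exp(cy^{3/2})$ elements. They tend to
zero uniformly in $L^\infty$, since $\|e_k\|_\infty\le Ck$. By Lemma
\ref{lem:basic}(d), on $\Omega_y$ the points $X^x(T)$, $x\in Q_y$, are at
least $ce^{-3y/4}$ apart. Each ball contains at most one of them. Averaging
over $Q_y$ gives $x_y\to0$ with $P_T(x_y,B_y)\le1/8+o(1)$, whereas
$P_T(0,B_y)\ge7/8$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{th:memory}, with $\nu\ne0$, there is
no convergence to equilibrium in total variation. Let $\pi$ be invariant. By
injectivity, an atom of $\pi$ has mass at most
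$\sup_\ell\P(L=\ell\text{ on }[0,t])\le e^{-t\nu(\R^n)}$ for every $t>0$. So
$\pi$ has no atoms. Injectivity then shows that
$\pi=\int P_t(x',\cdot)\,\pi(\d x')$ is singular with respect to every
$P_t(x,\cdot)$.
\end{remark}

\begin{remark}
The geometric assumptions of Theorem \ref{th:smooth} cannot simply be
dropped; see \cite{FKS} for the linear Gaussian case. Suppose that two
identical edges join the same pair of nodes, or join one node to two
identical leaves at which $L$ vanishes. The difference of the potentials on
these edges solves a homogeneous linear equation. By the proof of Lemma
\ref{lem:basic}(d), it vanishes at time $t$ if and only if it vanishes at
time zero. So $P_t$ fixes the indicator of the symmetric states, which is
discontinuous.
\end{remark}

\begin{remark}
We do not know whether Theorem \ref{th:memory} extends to branching trees,
or to chains forced at interior nodes. There Theorem \ref{th:smooth} and
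Proposition \ref{prop:count} determine the critical exponent but leave a
logarithmic gap. The proof of Theorem \ref{th:smooth} perturbs the sizes of
the jumps, and so does not cover purely atomic L\'evy measures.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BT} C.~Bardos and L.~Tartar, \emph{Sur l'unicit\'e r\'etrograde des
\'equations paraboliques et quelques questions voisines}, Arch. Rational
Mech. Anal. \textbf{50} (1973), 10--25.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth,
\emph{Learnability and the Vapnik-Chervonenkis dimension}, J. ACM
\textbf{36} (1989), 929--965.

\bibitem{BMZ} S.~Bonaccorsi, C.~Marinelli, and G.~Ziglio, \emph{Stochastic
FitzHugh-Nagumo equations on networks with impulsive noise}, Electron. J.
Probab. \textbf{13} (2008), 1362--1379.

\bibitem{CDHW} J.~Cui, T.~Dang, J.~Hong, and Z.~Wang, \emph{Quantifying the
effect of graph structure on strong Feller property of SPDEs},
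arXiv:2602.11484.

\bibitem{DZ} G.~Da~Prato and J.~Zabczyk, \emph{Evolution equations with
white-noise boundary conditions}, Stochastics Stochastics Rep. \textbf{42}
(1993), 167--182.

\bibitem{FKS} M.~Fkirine, M.~Kov\'acs, and E.~Sikolya, \emph{On the strong
Feller property of the heat equation on quantum graphs with Kirchhoff
noise}, arXiv:2401.11866.

\bibitem{FY} O.~Friedland and Y.~Yomdin, \emph{An observation on the
Tur\'an-Nazarov inequality}, Studia Math. \textbf{218} (2013), 27--39.

\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of
evolution equations}, Seoul National University, Seoul, 1996.

\bibitem{HM} M.~Hairer and J.~C. Mattingly, \emph{Ergodicity of the 2D
Navier-Stokes equations with degenerate stochastic forcing}, Ann. of Math.
\textbf{164} (2006), 993--1032.

\bibitem{HW} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex
range queries}, Discrete Comput. Geom. \textbf{2} (1987), 127--151.

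\bibitem{IPR} L.~I. Ignat, A.~F. Pazoto, and L.~Rosier, \emph{Inverse
problem for the heat equation and the Schr\"odinger equation on a tree},
Inverse Problems \textbf{28} (2012), 015011.

\bibitem{KW} G.~Kallianpur and R.~Wolpert, \emph{Infinite-dimensional
stochastic differential equation models for spatially distributed neurons},
Appl. Math. Optim. \textbf{12} (1984), 125--172.

\bibitem{Ka} S.~Karlin, \emph{Total positivity. Vol. I}, Stanford University
Press, Stanford, 1968.

\bibitem{KM} S.~Karlin and J.~McGregor, \emph{Coincidence probabilities},
Pacific J. Math. \textbf{9} (1959), 1141--1164.

\bibitem{KS} M.~Kov\'acs and E.~Sikolya, \emph{On the parabolic Cauchy
problem for quantum graphs with vertex noise}, arXiv:2207.01944.

\bibitem{LR} G.~Lebeau and L.~Robbiano, \emph{Contr\^ole exact de
l'\'equation de la chaleur}, Comm. Partial Differential Equations
\textbf{20} (1995), 335--356.

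\bibitem{LX1} Z.~Liu and S.~Xiang, \emph{A note on the strong Feller
property via the moment method}, arXiv:2605.26439.

\bibitem{LX2} Z.~Liu and S.~Xiang, \emph{Asymptotic strong Feller and weak
observability inequality}, arXiv:2607.17177.

\bibitem{LXZ} Z.~Liu, S.~Xiang, and Z.~Zhang, \emph{Exponential mixing for
the stochastic Allen-Cahn equation with localized white noise},
arXiv:2605.06009.

\bibitem{MR} D.~Mugnolo and S.~Romanelli, \emph{Dynamic and generalized
Wentzell node conditions for network equations}, Math. Methods Appl. Sci.
\textbf{30} (2007), 681--706.

\bibitem{PW} K.~D. Phung and G.~Wang, \emph{An observability estimate for
parabolic equations from a measurable set in time and its applications}, J.
Eur. Math. Soc. \textbf{15} (2013), 681--703.

\bibitem{PZ1} E.~Priola and J.~Zabczyk, \emph{Densities for
Ornstein-Uhlenbeck processes with jumps}, Bull. Lond. Math. Soc. \textbf{41}
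(2009), 41--50.

\bibitem{PZ2} E.~Priola and J.~Zabczyk, \emph{Structural properties of
semilinear SPDEs driven by cylindrical stable processes}, Probab. Theory
Related Fields \textbf{149} (2011), 97--137.

\bibitem{Re} D.~Revuz, \emph{Markov chains}, second ed., North-Holland,
Amsterdam, 1984.

\bibitem{Sh} A.~Shirikyan, \emph{Control and mixing for 2D Navier-Stokes
equations with space-time localised noise}, Ann. Sci. \'Ec. Norm. Sup\'er.
\textbf{48} (2015), 253--280.

\bibitem{Si} T.~Simon, \emph{On the absolute continuity of multidimensional
Ornstein-Uhlenbeck processes}, arXiv:0908.3736.

\bibitem{WW} F.-Y. Wang and J.~Wang, \emph{Coupling and strong Feller for
jump processes on Banach spaces}, arXiv:1111.3795.

\end{thebibliography}

\end{document}
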